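# Algebraic Margins and the Limits of Margin Bounds for the Logical Analysis of Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Error bounds for the logical analysis of data grow only logarithmically with the number $n$ of attributes, provided the classifier is a low-degree polynomial that is sparse or has a large margin. We ask whether anything else can cause such behavior in a class closed under substitution of variables. We show that the usual margin is the degenerate case of an 'algebraic margin', defined by interpolation on curves, which gives the same error rate. This yields an explicit class that is learnable in polynomial time from $O(\log n)$ observations, although its separating polynomials need degree $\Omega(n)$ and every online learner can be forced to make $\Omega(n)$ mistakes. On the other hand, whenever an Occam, PAC-Bayes or pure differential privacy argument gives a logarithmic bound, the class must have bounded degree and constant margin. For polylogarithmic bounds, online learning lies strictly between these two cases.

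Keywords: Logical analysis of data, Generalization error, Margins, Attribute-efficient learning, Partial concept classes, Polynomial method

## 1. Introduction

The classifiers used in the logical analysis of data (LAD) combine patterns in $n$ Boolean attributes. Anthony [3] showed that roughly $kd\log n$ observations suffice for generalization when the classifier is a polynomial with $k$ terms of degree $d$. He also showed that $(d/\gamma^2)\log n$ observations suffice, however many terms there are, when the polynomial has margin $\gamma$. The second result belongs to the margin theory of voting [19]. Neither assumption depends on which attributes play which roles. This paper asks whether any other assumption with that invariance can give a logarithmic bound. In other words, is a vote with a margin the only way to combine arbitrarily many attributes without overfitting?

Section 2 makes the question precise. Section 3 contains the main result, that there is another way: the margin bound extends, with the same rate, from votes to interpolation on algebraic curves, and the extension covers classes for which all ordinary margin bounds are exponentially worse. Section 4 proves a converse to the margin bound of [3]. Among all arguments that use a prior fixed before the data are seen, that bound already captures every case of logarithmic growth. Section 5 shows that online learning with polylogarithmically many mistakes does not require a margin either.

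Without invariance, it is known that small VC-dimension does not imply a large margin [5], and that PAC, online and private learning can be separated [10]. Those examples consist of total functions. As we explain in Section 2.3, an invariant class of total functions with logarithmic VC-dimension always has a margin, so different constructions are needed.

## 2. Classes, margins and complexity

### 2.1. Partial Boolean functions

A *partial Boolean function* of $n$ variables is a map $f$ from a set $\operatorname{dom} f\subseteq\{0,1\}^n$ to $\{0,1\}$. As in [2], the domain expresses an assumption about the data, such as the presence of a margin. A learner receives $m$ observations $(x,f(x))$, drawn independently from an unknown distribution $\mu$ on $\operatorname{dom} f$. It is told neither $f$ nor its domain. The *error* of a hypothesis $h$ is $\operatorname{er}(h)=\mu\{x:h(x)\ne f(x)\}$.

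Suppose $f$ has $N$ variables and $\pi:[N]\to[n]$ is any map. Put
$$x\circ\pi=(x_{\pi(1)},\dots,x_{\pi(N)}),\qquad f_\pi(x)=f(x\circ\pi),$$
where $f_\pi(x)$ is defined if $x\circ\pi\in\operatorname{dom} f$. A class $\mathcal F$ is *closed* if $f\in\mathcal F$ implies $f_\pi\in\mathcal F$ for every $\pi$. We write $\mathcal F_n$ for its members with $n$ variables. Any family of functions *generates* a closed class, consisting of all their substitutions. Similar closure conditions are customary in attribute-efficient learning [6].

### 2.2. Polynomials and votes

Let $x_S=\prod_{i\in S}x_i$. The *threshold degree* of $f$ is the least degree of a real polynomial $p=\sum_S w_Sx_S$ that is positive on $f^{-1}(1)$ and non-positive on $f^{-1}(0)$. Let $\mathcal M(d,\gamma)$ consist of those $f$ for which some $p$ of degree at most $d$, with $\|w\|_1\le1$, satisfies
$$(2f(x)-1)\,p(x)\ge\gamma\qquad(x\in\operatorname{dom} f).$$
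This closed class is the setting of the margin bound in [3].

A $\pm1$-valued function of $k$ variables has $|w_S|\le 2^{|S|}$, and so $\|w\|_1\le3^k$. A Boolean function of $k$ variables therefore lies in $\mathcal M(k,3^{-k})$. Thus, as far as dependence on $n$ is concerned, sparsity is a special case of margin.

A *vote* over a finite set $G$ of Boolean features is a probability distribution on $G$. Its *margin* on $(x,y)$ is $1-2\Pr[\varphi(x)\ne y]$, where $\varphi$ has that distribution. Since $x_S$ is the average of $2x_S-1$ and $1$, each member of $\mathcal M(d,\gamma)$ is given by a vote of margin at least $\gamma$ over the features $x_S$ and $1-x_S$ with $|S|\le d$.

### 2.3. Three measures of complexity

The *VC-dimension* $\operatorname{VC}(\mathcal F_n)$ is the largest size of a set on which every labeling is realized by a member defined on the whole set. We use two results about it.

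* If $Y\subseteq\{0,1\}^U$ has VC-dimension at most $\Delta$, the graph joining members of $Y$ at Hamming distance one has an orientation with out-degrees at most $\Delta$, which can be found by a flow computation. The associated *one-inclusion* predictor has expected error at most $\Delta/(m+1)$ [14, 2].
* A partial class of VC-dimension at most $\Delta$ has a learner whose error is at most $C(\Delta+\ln(2/\delta))/m$ with probability at least $1-\delta$, where $C$ is an absolute constant [1].

The *Littlestone dimension* $\operatorname{Ldim}(\mathcal F_n)$ is the largest depth of a *shattered tree*. This is a complete binary tree with a point at each internal node, such that the labels along each path are realized by a member defined at all points of that path. It is the optimal mistake bound for deterministic online learning [16, 2].

The *prior complexity* $\operatorname{PC}(\mathcal F_n)$ is the least $K$ for which there is a distribution $Q$ on total Boolean functions with the following property. For each $f\in\mathcal F_n$ there is a distribution $Q_f$ such that
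$$\operatorname{KL}(Q_f\|Q)\le K,\qquad \Pr_{h\sim Q_f}[h(x)\ne f(x)]\le\tfrac14\quad\text{for all }x\in\operatorname{dom} f.$$
Relative entropy is measured in nats. This is a version of the representation dimension of [4].

The domain restriction is essential to our question. Suppose a closed class contains a total function $f$ of $N$ variables, $k$ of them relevant. Take $N$ disjoint blocks of $2^s$ attributes, and let $\pi(j)$ range over block $j$. For each relevant $j$, fix an input $z$ at which $f$ is sensitive to $z_j$. Form $s$ points that are constantly $z_{j'}$ on each other block $j'$, and that give the $s$ binary digits of the position on block $j$. These $ks$ points are shattered, so
$$\operatorname{VC}(\mathcal F_n)\ge k\lfloor\log_2(n/N)\rfloor .$$
For total functions, then, a logarithmic bound forces sparsity.

## 3. Generalization from algebraic margins

Let $X$ be a finite set, $\mathbb F$ a field, and $G$ a finite set of features $X\to\mathbb F$. We regard the labels $0$ and $1$ as elements of $\mathbb F$.

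By a *curve* we mean a smooth, projective, geometrically irreducible curve over $\mathbb F$. The *degree* of a rational function on it is the degree of its pole divisor, and constants have degree zero. A non-zero function has no more zeros, counted with multiplicity, than its degree. See [20] for this and the other standard facts used below.

A *marked curve* $\Gamma$ is a curve with distinct rational points $P_0,P_1,\dots,P_N$, where $N\ge1$, together with features $\varphi_1,\dots,\varphi_N\in G$. The *cost* of an observation is
$$c_\Gamma(x,y)=\frac1N\min\{\deg u:\ u(P_0)=y,\ u(P_j)=\varphi_j(x)\text{ for }1\le j\le N\}.$$
Such functions $u$ exist by weak approximation.

An *algebraic vote* is a finitely supported distribution on marked curves. Its *margin* on $(x,y)$ is $1-2\,\mathbb E\,c_\Gamma(x,y)$. We say that $f$ has *algebraic margin $\gamma$ over $G$* if some algebraic vote has margin at least $\gamma$ on $(x,f(x))$ for all $x\in\operatorname{dom} f$.

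At most one label can have positive margin at a given $x$. Indeed, the difference of interpolants for the two labels is non-zero and has $N$ zeros, so $c_\Gamma(x,0)+c_\Gamma(x,1)\ge1$.

On the projective line with $N=1$, the cost is $0$ if $\varphi_1(x)=y$ and is $1$ otherwise. In this degenerate case we recover exactly the votes and margins of Section 2.2.

**Theorem 3.1.** *Let $0<\gamma\le1$. The class of partial functions with algebraic margin $\gamma$ over $G$ has VC-dimension at most*
$$\Delta=\frac{2\ln|G|}{\gamma^2}.$$
*There is a learner, depending only on $G$ and $\gamma$, such that for every target in the class, every distribution on its domain and every $\delta\in(0,1)$,*
$$\operatorname{er}(h)\le\frac Cm\left(\frac{2\ln|G|}{\gamma^2}+\ln\frac2\delta\right)$$
*with probability at least $1-\delta$. Over a fixed finite field, expected error at most $\Delta/(m+1)$ can be achieved with prediction time polynomial in $|G|$ and $2^m$, given the feature values.*

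Neither the curves, nor their genera, nor the number of features they combine enters the bound. For ordinary votes, this is the rate given by the optimal weak-to-strong learner of [15] when only the size of $G$ is known. Like that result, Theorem 3.1 concerns a particular learner, and not every classifier that fits the data.

For an example over $\mathbb R$, suppose that $N$ of $n$ real attributes are the values, at fixed nodes, of a polynomial of degree at most $N/4$ that varies with the observation. Suppose that the binary label is its value at one further node. The VC-dimension is then at most $8\ln n$, even if $N$, the nodes, the relevant attributes and their order are all unknown.

The next theorem shows that, even on the Boolean cube, algebraic margins cannot be simulated by ordinary ones.

**Theorem 3.2.** *There is an explicit closed class $\mathcal A$ with the following properties.*

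*(a) The members of $\mathcal A_n$ have algebraic margin $1/2$ over a common set of at most $n^8$ features. Hence $\operatorname{VC}(\mathcal A_n)\le64\ln n$, and any fixed expected error is attainable in polynomial time from $O(\log n)$ observations.*

*(b) Some member of $\mathcal A_n$ has threshold degree $\Omega(n)$.*

*(c) $\operatorname{Ldim}(\mathcal A_n)=\Omega(n)$.*

By (b), representing this class by the polynomials of [3] requires degree linear in $n$. Changing the features does not help. By (c) and Proposition 4.1 below, if ordinary votes of margin $\gamma$ over any set $G$ represent $\mathcal A_n$, then $(\ln|G|)/\gamma^2=\Omega(n)$.

At most $|G|\sum_{i\le r}\binom mi$ labelings of $m$ points lie within Hamming distance $r$ of a Boolean feature. The key to Theorem 3.1 is that the same estimate holds with total cost in place of Hamming distance. The proof adapts the polynomial method for Kakeya sets [8]. High multiplicity with bounded individual degrees was used in [18], and multiplicities along polynomial curves were used in [9].

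**Lemma 3.3.** *Let $x_1,\dots,x_m\in X$ and $r\ge0$. Let $V$ be the space of multilinear polynomials in $m$ variables over $\mathbb F$ that vanish with multiplicity greater than $r$ at each point*
$$a_\varphi=(\varphi(x_1),\dots,\varphi(x_m)),\qquad\varphi\in G.$$
*Let $Z$ be the set of common zeros of $V$ in $\{0,1\}^m$. Then*
$$|Z|\le|G|\sum_{i\le r}\binom mi,$$
*and $Z$ contains every $y$ for which some marked curve $\Gamma$ has $\sum_i c_\Gamma(x_i,y_i)\le r$.*

**Proof:** About any point $a$, a multilinear polynomial has a unique expansion
$$F(z)=\sum_{S\subseteq[m]}b_S\prod_{i\in S}(z_i-a_i).\tag{1}$$
Multiplicity greater than $r$ means that $b_S=0$ whenever $|S|\le r$. So $V$ has codimension at most $|G|\sum_{i\le r}\binom mi$. Evaluations at distinct points of $\{0,1\}^m$ are linearly independent functionals on the multilinear polynomials. Those at points of $Z$ annihilate $V$, and therefore $|Z|\le\operatorname{codim}V$.

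Now suppose $\sum_i c_\Gamma(x_i,y_i)\le r$. Choose interpolants $u_1,\dots,u_m$ on $\Gamma$ with $\sum_i\deg u_i\le rN$. For $F\in V$, consider the rational function
$$v=F(u_1,\dots,u_m).$$
Because $F$ is multilinear, the pole divisor of $v$ is bounded by the sum of the pole divisors of the $u_i$. Hence $\deg v\le rN$.

For $1\le j\le N$, each $u_i-\varphi_j(x_i)$ vanishes at $P_j$. Expansion (1) about $a_{\varphi_j}$ shows that $v$ vanishes at $P_j$ to order greater than $r$. Thus $v$ has more than $rN$ zeros and is identically zero. Evaluating at $P_0$ gives $F(y)=0$. □

**Proof of Theorem 3.1:** For $U\subseteq X$, let $Z(U)$ be the set given by Lemma 3.3 for the points of $U$, with $r=(1-\gamma)|U|/2$. Hoeffding's inequality gives
$$|Z(U)|\le|G|\,2^{|U|}e^{-\gamma^2|U|/2},$$
which is less than $2^{|U|}$ when $|U|>\Delta$.

Suppose an algebraic vote has margin at least $\gamma$ at every point of a labeling of $U$. By averaging, one of its marked curves has total cost at most $r$, so the labeling belongs to $Z(U)$. No set larger than $\Delta$ is therefore shattered. The high-probability bound follows from the result of [1] quoted in Section 2.3.

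For the last assertion, let $Y(U)$ consist of the labelings of $U$ whose restriction to every $U'\subseteq U$ lies in $Z(U')$. This set has VC-dimension at most $\Delta$, and it contains the target's labeling whenever $U$ lies in the target's domain. Gaussian elimination computes it in time polynomial in $|G|$ and $2^{|U|}$. If the test point has been observed, repeat its label. Otherwise apply the one-inclusion predictor to $Y(U)$, where $U$ consists of the observed points and the test point. □

**Proof of Theorem 3.2:** Take $\mathbb F=\mathbb F_{256}$ and identify its elements with blocks of eight bits. Garcia and Stichtenoth [11] give an explicit tower of curves over this field, each a cover of degree $16$ of the preceding one. The genus $g$ tends to infinity, and the ratio of the number of rational points to $g$ tends to $15$.

Take a sufficiently late curve in the tower, and list its rational points as $P_\infty,P_0,P_1,\dots,P_N$, so that $g\le N/14$. For a divisor $D$, let $\mathcal L(D)$ be its Riemann–Roch space. We use the fact that
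$$\dim\mathcal L(D)\ge\deg D+1-g,\quad\text{with equality if }\deg D\ge2g-1.\tag{2}$$

Put $t=\lfloor N/4\rfloor$. Define a partial function of $8N$ Boolean variables by
$$f\big(u(P_1),\dots,u(P_N)\big)=u(P_0),\qquad u\in\mathcal L(tP_\infty),\ u(P_0)\in\{0,1\}.$$
This is well defined because $t<N$. It is the reconstruction map of an algebraic-geometric secret sharing scheme [7], restricted to binary secrets. Let $\mathcal A$ be generated by these functions, one for each such curve.

The number of rational points grows by a factor of at most $16$ at each step of the tower. For every large $n$ we can therefore choose a curve with $2048N\le n$ and $N=\Omega(n)$. We use this curve in (b) and (c), leaving any extra attributes unused.

*(a)* Let $G$ consist of the field elements read from ordered lists of eight attributes, with repetition allowed. A substitution $\pi$ attaches one such feature to each $P_j$. On the resulting marked curve, every observation of $f_\pi$ has cost at most $t/N\le1/4$. Theorem 3.1 applies with $\gamma=1/2$. When $m=O(\log n)$, its running time is polynomial in $n$.

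*(b)* Put $s=t-2g$, so that $s\ge3N/28-1$. By (2), evaluation at $P_0$ and any $s$ of the points $P_1,\dots,P_N$ maps $\mathcal L(tP_\infty)$ onto $\mathbb F^{s+1}$. Hence any $s$ blocks are uniformly distributed under the uniform distribution on $f^{-1}(0)$, and also under that on $f^{-1}(1)$. A real polynomial of degree at most $s$ has the same mean under these two distributions. It cannot be positive on one set and non-positive on the other.

*(c)* The idea is that, once a label is revealed, subtraction and division expose a new Taylor coefficient at $P_0$.

Let $M=\dim\mathcal L(sP_\infty)$. By (2), $M\ge t-3g+1\ge N/28$. Choose a basis $e_1,\dots,e_M$ whose orders of vanishing at $P_0$ satisfy $0\le o_1<\dots<o_M$. Again by (2), there are functions
$$v_i\in\mathcal L(2gP_\infty+o_iP_0)\setminus\mathcal L(2gP_\infty+(o_i-1)P_0).$$
For $l\ge i$, the product $e_lv_i$ lies in $\mathcal L(tP_\infty)$. It vanishes at $P_0$ if $l>i$, and we may scale $v_i$ so that $(e_iv_i)(P_0)=1$.

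Use $256N$ blocks of eight attributes, indexed by $(j,\alpha)\in[N]\times\mathbb F$. For $y\in\{0,1\}^M$, put $e_y=\sum_l y_le_l$. Let $\pi_y$ substitute block $(j,e_y(P_j))$ for the $j$th block of $f$.

At the tree node reached by the labels $y_1,\dots,y_{i-1}$, place the point whose block $(j,\alpha)$ contains
$$\Big(\alpha-\sum_{l<i}y_le_l(P_j)\Big)v_i(P_j).$$
This point depends only on the preceding labels. For any continuation $y$, the blocks selected by $\pi_y$ contain the values at $P_1,\dots,P_N$ of
$$u=\sum_{l\ge i}y_le_lv_i\in\mathcal L(tP_\infty).$$
Since $u(P_0)=y_i$, the function $f_{\pi_y}$ is defined at this point and equals $y_i$ there. So the tree of depth $M$ is shattered. □

## 4. Bounds involving a prior

We next identify the classes that the margin bound of [3] does explain. The following standard observations (compare [4, 10]) show that prior complexity covers several familiar kinds of argument.

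**Proposition 4.1.** *We have $\operatorname{VC}(\mathcal F_n)\le\operatorname{Ldim}(\mathcal F_n)\le8\operatorname{PC}(\mathcal F_n)$. Moreover, $\operatorname{PC}(\mathcal F_n)\le K$ in each of the following cases.*

*(a) A set of at most $e^K$ total functions contains an extension of every member.*

*(b) Every member is given by a vote of margin $\gamma$ over a common set $G$, and $K=\lceil3/\gamma^2\rceil\ln|G|$.*

*(c) There is a prior $Q$ such that, for every target and every distribution on its domain, some posterior $Q'$ has $\operatorname{KL}(Q'\|Q)\le K$ and expected error at most $1/4$.*

*(d) A $(1,0)$-differentially private learner achieves expected error at most $1/4$ from $K$ observations, for every target and distribution.*

**Proof:** The first inequality is immediate. For the second, take a uniformly random path $y$ in a shattered tree of depth $M$. Let $f_y$ realize it, and draw $h$ from $Q_{f_y}$. Then
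$$I(y;h)\le\mathbb E\operatorname{KL}(Q_{f_y}\|Q)\le\operatorname{PC}(\mathcal F_n).$$
Given the preceding labels, $h$ predicts each label with error at most $1/4$. By the chain rule and Fano's inequality, $I(y;h)\ge M(\ln2-H(1/4))\ge M/8$, where $H$ is binary entropy in nats.

For (a), use the uniform prior. For (b), use the uniform prior on majorities of $\lceil3/\gamma^2\rceil$ features. Sampling those features from the vote gives error at most $e^{-3/2}<1/4$. For (c), the permitted posteriors form a compact convex set, so the minimax theorem gives one that works at every point of the domain. For (d), let $Q$ be the output distribution on one fixed sample. Every other output distribution is at most $e^KQ$, so (c) applies. □

Let $q(f)$ be the least $k$ for which there is a random total function $h$, always depending on at most $k$ variables, with $\Pr[h(z)\ne f(z)]\le1/3$ for every $z\in\operatorname{dom} f$. This is the non-adaptive randomized query complexity of $f$. In LAD terms, $f$ is a vote of margin $1/3$ among classifiers with support sets of size $k$.

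**Theorem 4.2.** *Let $\mathcal F$ be closed, and let $q=\sup_{f\in\mathcal F}q(f)$. Then*
$$\frac q{48}\le\liminf_{n\to\infty}\frac{\operatorname{PC}(\mathcal F_n)}{\ln n}\le\limsup_{n\to\infty}\frac{\operatorname{PC}(\mathcal F_n)}{\ln n}\le5q.$$
*In particular, $\operatorname{PC}(\mathcal F_n)=O(\log n)$ if and only if $\mathcal F\subseteq\mathcal M(d,\gamma)$ for some $d$ and some $\gamma>0$.*

Thus, if any method in Proposition 4.1 gives a logarithmic bound for a closed class, with any choice of features or prior, then so does the polynomial margin bound of [3].

The lower bound is a one-way lifting argument. It uses the decomposition into dense parts developed in [12, 13]. Related connections between one-way communication and non-adaptive queries appear in [17].

**Lemma 4.3.** *Let $\mathcal F$ be closed and let $f\in\mathcal F_N$. If $b\ge(150N)^2$ is an integer and $n\ge Nb$, then*
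$$q(f)\le\frac{48(\operatorname{PC}(\mathcal F_n)+1)}{\ln b}.$$

**Proof:** Write $K=\operatorname{PC}(\mathcal F_n)$. Take $N$ disjoint blocks of $b$ attributes. Choose each $\pi(j)$ independently and uniformly in block $j$, and draw $h$ from $Q_{f_\pi}$. Let $\lambda$ be the distribution of $\pi$, and $\nu_h$ its distribution given $h$. Then
$$\mathbb E\operatorname{KL}(\nu_h\|\lambda)=I(\pi;h)\le K.$$

For fixed $h$, we partition the support of $\nu_h$. At step $l$, let $R_l$ be the part that remains and put $\rho_l=\nu_h(R_l)$. Choose a maximal set $J_l\subseteq[N]$ for which some assignment $\alpha_l$ satisfies
$$\nu_h(\pi|_{J_l}=\alpha_l\mid R_l)\ge b^{-|J_l|/2}.$$
The empty set qualifies. Remove $E_l=R_l\cap\{\pi|_{J_l}=\alpha_l\}$, and put $p_l=\nu_h(E_l)$. By maximality, for every $S$ disjoint from $J_l$ and every assignment $\beta$,
$$\nu_h(\pi|_S=\beta\mid E_l)\le b^{-|S|/2}.\tag{3}$$

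We have $p_l\ge\rho_lb^{-|J_l|/2}$ and $\lambda(E_l)\le b^{-|J_l|}$. The log-sum inequality gives
$$\operatorname{KL}(\nu_h\|\lambda)\ge\frac{\ln b}2\sum_lp_l|J_l|+\sum_lp_l\ln\rho_l.$$
As $p_l=\rho_l-\rho_{l+1}$, the last sum is at least $\int_0^1\ln u\,du=-1$. So, if $(J,\alpha)$ describes the part containing $\pi$,
$$\mathbb E|J|\le\frac{2(K+1)}{\ln b}.\tag{4}$$

Fix $z\in\operatorname{dom} f$. Choose $x$ uniformly subject to $x\circ\pi=z$. Given $\pi$, this point is independent of $h$, so $\Pr[h(x)\ne f(z)]\le1/4$.

Form a second point $x'$ by drawing a uniform point and overwriting coordinate $\alpha(j)$ with $z_j$ for each $j\in J$. The map $z\mapsto h(x')$ is a random function that depends only on the variables in $J$. Its random choices do not depend on $z$.

Condition on $h$ and on the part. The density of $x$ with respect to the law of $x'$ is
$$\psi(\xi)=\mathbb E_\pi\prod_{j\notin J}2\cdot\mathbf 1[\xi_{\pi(j)}=z_j].$$
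Let $\pi'$ be a conditionally independent copy of $\pi$. By (3),
$$\mathbb E\,\psi(x')^2=\mathbb E\,2^{|\{j\notin J:\,\pi(j)=\pi'(j)\}|}=\sum_{S\subseteq[N]\setminus J}\Pr[\pi|_S=\pi'|_S]\le(1+b^{-1/2})^N\le1+\frac1{144}.$$
By Cauchy–Schwarz, the laws of $x$ and $x'$ are within total variation distance $1/24$.

Finally, replace the random function by a constant whenever $|J|>48(K+1)/\ln b$. By (4), this has probability at most $1/24$. The resulting error is at most $1/4+1/24+1/24=1/3$. □

**Proof of Theorem 4.2:** For the lower bound, apply Lemma 4.3 to each fixed $f$ with $b=\lfloor n/N\rfloor$, and let $n\to\infty$.

For the upper bound, a majority of five independent trials reduces error $1/3$ to less than $1/4$. At most $n^{5q}2^{2^{5q}}$ functions depend on $5q$ or fewer attributes, and we use the uniform prior on them.

If $\operatorname{PC}(\mathcal F_n)=O(\log n)$, then $q$ is finite. For each $f\in\mathcal F$, take $h$ as in the definition of $q(f)$. The polynomial $3^{-q}\,\mathbb E(2h-1)$ shows that $f\in\mathcal M(q,3^{-q-1})$. The converse follows from Proposition 4.1(b) and Section 2.2. □

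## 5. Mistake-bound results

The class $\mathcal A$ has a small PAC sample complexity but a large mistake bound. This leaves the possibility that margins explain attribute-efficient online learning, where mistake bounds polynomial in $\log n$ are usually allowed. They do not.

**Theorem 5.1.** *There is a closed class $\mathcal R$ with $\operatorname{Ldim}(\mathcal R_n)=O(\log^2n)$ such that some member of $\mathcal R_n$ has threshold degree $\Omega(n)$, and $\operatorname{PC}(\mathcal R_n)=\Omega(n^{1/3}\log n)$.*

Here the domains are random codes, chosen so that substitutions cannot produce many codewords from few points.

**Lemma 5.2.** *For every large $N$ there is a set $\mathcal C_N\subseteq\{0,1\}^N$ of $2^{\lfloor N/100\rfloor}$ words, at pairwise distance at least $N/4$, with the following property. Let $n\ge2$, $L=\lceil\log_2n\rceil$ and $w=8L$, and suppose $N>36L$. Given $x_1,\dots,x_w\in\{0,1\}^n$, call $\pi:[N]\to[n]$* full *if $x_1\circ\pi,\dots,x_w\circ\pi$ are distinct codewords. Then:*

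*(a) some list of at most $w^2n$ codewords contains at least one of these $w$ words for every full $\pi$;*

*(b) if $N\ge wn$, no map is full.*

**Proof:** Choose $R=2^{\lfloor N/100\rfloor}$ words independently and uniformly. The distance condition fails with probability at most $R^2e^{-N/8}=o(1)$.

Consider any integers $n\ge2$ and $k,T\ge1$ with $kT\le2^{N/4}$. Fix $k$ points of $\{0,1\}^n$ and $T$ substitutions, and put
$$B=4\left(T\log_2n+\frac{kn}N\right).$$
The probability that the resulting $kT$ strings include at least $B$ distinct codewords is at most
$$(RkT\,2^{-N})^{\lceil B\rceil}\le2^{-BN/2}=n^{-2NT}2^{-2kn}.$$
There are $n^{NT}2^{kn}$ choices of points and substitutions. Summing over these, and over $n$, $k$ and $T$, gives at most $2^{1-N}$. So we can fix a code that satisfies the distance condition and for which fewer than $B$ codewords occur in every such case.

Now take $k=w$ and $T=wn$. This is permitted because $w^2n\le2^{9L}\le2^{N/4}$, and it gives $B\le8LT=wT$. Hence there cannot be $T$ full maps whose sets of codewords are pairwise disjoint. The union of a maximal disjoint family of such sets is the list required in (a).

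If $N\ge wn$, take $k=w$ and $T=1$. Then $B\le4(L+1)\le w$, which proves (b). □

**Proof of Theorem 5.1:** Polynomial threshold functions of degree $d$ in $N$ variables have VC-dimension at most $\sum_{i\le d}\binom Ni$. For $d=\lfloor N/2000\rfloor$ and large $N$, this is less than $|\mathcal C_N|$. Some function $f^{(N)}$ with domain $\mathcal C_N$ therefore has threshold degree greater than $d$. Let $\mathcal R$ be generated by these functions.

Threshold degree is a lower bound on $q(f^{(N)})$. So Lemma 4.3, with $b=(150N)^2$ and $N$ of order $n^{1/3}$, gives the assertion about prior complexity.

Fix a shattered tree for $\mathcal R_n$ of depth $M\ge2$, and let $L$ and $w$ be as in Lemma 5.2. We bound its number of paths by giving each a short description. At most $2n^{36L}$ paths are realized by functions $f^{(N)}_\pi$ with $N\le36L$.

Consider a path realized with $N>36L$. Denote its points by $x_i$ and their codewords by $z_i=x_i\circ\pi$. There is a list $A$ of $a=\lceil5\log_2M\rceil$ attributes such that $x_i$ and $x_{i'}$ agree on $A$ exactly when $z_i=z_{i'}$. To see this, take the images under $\pi$ of $a$ random indices. Each unequal pair is missed with probability at most $(3/4)^a\le M^{-2}$.

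We now predict the labels along the path. If the current point agrees on $A$ with an earlier point, we repeat that point's label, which is correct. At the other points there are two cases.

If $N\ge wn$, we predict $0$. By Lemma 5.2(b), the path has fewer than $w$ distinct codewords, so we make fewer than $w$ mistakes. This rule does not require knowledge of $N$.

If $N<wn$, we maintain sets $W_1,\dots,W_N$, initially all equal to $[n]$, with $\pi(j)\in W_j$. At a point $x$, let $\hat z_j$ be the majority value of $x$ on $W_j$. We predict the label of a codeword nearest to $\hat z$, breaking all ties by fixed rules. If this is a mistake, then $x\circ\pi$ differs from $\hat z$ in at least $N/8$ places.

The points at which we make mistakes are kept in a buffer. Their codewords are distinct. When the buffer holds $w$ points, one of their codewords belongs to the list given by Lemma 5.2(a). We fix such a list in advance for each $N$ and each possible buffer. A piece of advice with at most $w^3n$ possible values then identifies a buffered point $x$ and its codeword $z$. We replace each $W_j$ by $\{k\in W_j:x_k=z_j\}$ and empty the buffer.

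The sets $W_j$ were unchanged while the buffer filled. So this update reduces at least $N/8$ of them by a factor of at least two. The quantity $\sum_j\log_2|W_j|$ starts at no more than $NL$ and remains non-negative. There are therefore at most $8L$ updates, and at most $w(8L+1)\le72L^2$ mistakes.

Given the tree, the path can be reconstructed from four items: the value of $N$ (or the statement that $N\ge wn$), the list $A$, the advice, and the positions of the mistakes. Consequently
$$2^M\le2n^{36L}+wn\cdot n^a\,(w^3n)^{8L}\sum_{i\le72L^2}\binom Mi.$$
For $M=cL^2$ with $c\ge72$, the right-hand side is $2^{O(L^2\log c)}$, with an absolute implied constant. The inequality fails when $c$ is a sufficiently large constant. So $\operatorname{Ldim}(\mathcal R_n)=O(\log^2n)$. □

By Proposition 4.1, polylogarithmic prior complexity implies a polylogarithmic mistake bound, which in turn implies polylogarithmic VC-dimension. Theorems 5.1 and 3.2 show that both implications are strict for closed classes. We have not determined whether the stronger condition $\operatorname{Ldim}(\mathcal F_n)=O(\log n)$ forces bounded degree and constant margin.
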